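# Certifying Multivariate Outliers with an Unknown Log-Concave Inlier Law and Unknown Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Huber's model with unknown contamination proportion, confidence intervals for a Gaussian mean cannot shrink once the variance is also unknown. We show that one can still certify which observations are outliers, with no parametric model and no clean data. We construct a finite-sample upper confidence bound on the number $V$ of inliers in a rejection region of $\mathbb R^d$. It holds simultaneously over all regions, for every log-concave inlier law and every contamination of proportion $\epsilon\le\epsilon_{\max}$. Let $M$ be the number of outliers that the region misses. If the inliers happen to be Gaussian and $\epsilon+\epsilon_{\max}$ is bounded below one, the bound is at most a dimension-free multiple of $V+M$. As $\epsilon\to0$ it is at most $2V+2\sqrt{VM}+o(V+M)$, and this function cannot be improved. These size guarantees involve a slight enlargement of the region and an additive term that is $n^{o(1)}$ for a fixed inlier law but exponential in $d$. For regions defined by convex polynomial scores of bounded degree, a second bound gives the constant-factor guarantee with an additive term polynomial in $d$. The main tool is a new dimension-free inequality for log-concave measures that are partly dominated by a Gaussian measure.

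## 1 Introduction

Suppose that $X_1,\dots,X_n\in\mathbb R^d$ are screened for outliers by flagging the points in a region $R$, such as the outside of an ellipsoid. If the inliers follow a known law $P_0$, the number flagged by mistake is binomial, and

$$nP_0(R)+1.65\sqrt{nP_0(R)}\tag{1}$$

is an approximate 95% upper bound on it. We ask what replaces (1) when $P_0$ must be learned from the contaminated sample itself.

We work in the model of Huber (1964),

$$X_1,\dots,X_n\overset{iid}\sim(1-\epsilon)P_0+\epsilon Q,\tag{2}$$

where $Q$ is arbitrary and only an upper bound $\epsilon_{\max}$ on $\epsilon$ is available. Common practice is to fit a Gaussian robustly and treat it as $P_0$ (Rousseeuw and van Zomeren, 1990; Efron, 2004). A guarantee would seem to require a small confidence set for $P_0$, and Luo and Gao (2024) showed that there is none. For $P_0=N(\theta,1)$, an interval that does not use $\epsilon$ has length at least of order $(\log n)^{-1/2}+(\log(1/\epsilon))^{-1/2}$. If the variance is unknown, the length does not tend to zero, even on clean data.

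Our main result is that this obstruction does not extend to the labels of the observations. For validity we assume only that $P_0$ is log-concave. Let $V(R)$ count the inliers inside $R$ and $M(R)$ the outliers outside $R$. We construct a confidence bound $\widehat V(R)\ge V(R)$ that holds for all regions at once. Suppose that the inliers are Gaussian and that $\epsilon+\epsilon_{\max}$ is bounded below one. Then, up to a slight enlargement of $R$ and an additive term that is $n^{o(1)}$ for fixed $P_0$,

$$\widehat V\le C\,(V+M),\qquad\text{and}\qquad \widehat V\le 2V+2\sqrt{VM}+o(V+M)\ \text{ as }\epsilon\to0.\tag{3}$$

The constant $C$ and the $o(\cdot)$ term are uniform in the dimension, the region and $Q$. Half-spaces show that the second bound is sharp in every dimension.

Thus a region that separates outliers from inliers well can be shown to do so from the unlabeled sample. One can also choose the region from the data and come within a constant factor of the Bayes classifier, which knows $P_0$, $Q$ and $\epsilon$.

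The reason is geometric. Many log-concave laws can explain the same data, and they disagree substantially about the mean and covariance. We prove that none of them can put much more mass than the Gaussian on $R$ without also exceeding the Gaussian outside $R$. An excess outside $R$ has to be supplied by missed outliers.

### 1.1 Related Work

*Adaptive Robust Inference.* Our formulation follows Luo and Gao (2024). We also borrow their two guiding ideas: contamination can only add mass, and lower bounds come from writing one data distribution with two contamination levels. Diakonikolas, Gao, Kane and Luo (2026) treat high-dimensional Gaussian means with identity covariance. Xie, Gao and Lafferty (2025) and Wang, Chai and Gao (2026) study restricted forms of contamination. All these works concern parameters of $P_0$.

*Multiple Testing with an Unknown Null.* The problem goes back to Efron (2004). For a univariate Gaussian null with unknown parameters, Carpentier et al. (2021) control false discoveries under one-sided contamination. Roquain and Verzelen (2022) allow arbitrary contamination. They show that the oracle Benjamini–Hochberg procedure can be mimicked when there are $o(n/\log n)$ outliers, and cannot when there are many more. They also build a confidence region for the null, a device that we use. Arias-Castro and Jiang (2021) estimate the largest log-concave component of a density, and Hanson and Koopmans (1964) use an increasing hazard rate to extrapolate tails from clean data.

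Simultaneous bounds on false discoveries were developed by Genovese and Wasserman (2006) and Goeman and Solari (2011). Conformal methods handle multivariate data given a clean calibration sample (Bates et al., 2023; Song, Jin and Candès, 2026). Our contribution is the oracle inequality (3) for arbitrary multivariate regions, with its dimension-free constants and its sharpness.

*Localization.* We use the localization method of Lovász and Simonovits (1993) in the form given by Klartag (2017). Balancing a set across needles and discarding bad needles by Markov's inequality is a known technique; see, for example, Bizeul (2023). Section 6.1 rests on an inequality of Nazarov, Sodin and Volberg (2002).

### 1.2 Paper Organization

Section 2 defines the confidence bounds, and Section 3 gives the results for Gaussian inliers. Section 4 presents the geometric inequality. Section 5 treats other inlier laws, and Section 6 treats high dimensions. The appendices contain the proofs.

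### 1.3 Notation

A *log-concave measure* is a finite nonzero measure on $\mathbb R^d$ with Lebesgue density $e^{-W}$, where $W:\mathbb R^d\to(-\infty,\infty]$ is convex. The log-concave probability measures form the class $\mathcal L_d$. We use freely that marginals, convolutions and univariate survival functions of log-concave measures are log-concave. Inequalities between measures hold on every Borel set. We write $\mu|_A$ for restriction, $*$ for convolution, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$.

## 2 Problem Setting

Let $Z_i\sim\mathrm{Bernoulli}(\epsilon)$ be the unobserved label in (2), so that $X_i\sim P_0$ if $Z_i=0$ and $X_i\sim Q$ if $Z_i=1$. For $R\subset\mathbb R^d$, put

$$N(R)=\#\{i:X_i\in R\},\quad V(R)=\#\{i:Z_i=0,\,X_i\in R\},\quad M(R)=\#\{i:Z_i=1,\,X_i\notin R\}.$$

Only $N$ is observed. The region $R$ misclassifies $V(R)+M(R)$ points.

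Fix $\alpha,\epsilon_{\max}\in(0,1)$, and write $\pi_0=1-\epsilon_{\max}$ and $\mu_0=(1-\epsilon)P_0$. Throughout, $\epsilon\le\epsilon_{\max}$. A family of statistics $\widehat V(R)$ is an *adaptive robust confidence bound* (ARCB) for a class of regions $\mathcal R$ if

$$\inf_{\epsilon\le\epsilon_{\max}}\ \inf_{P_0\in\mathcal L_d,\,Q}\ \mathbb P\big(V(R)\le\widehat V(R)\text{ for all }R\in\mathcal R\big)\ge1-\alpha.\tag{4}$$

The region may then be chosen after seeing the data, and $\widehat V(R)/N(R)$ bounds its false discovery proportion.

The choice $\widehat V=N$ satisfies (4) but certifies nothing. At the other extreme, (1) is close to $V$ but needs $P_0$. We want to know how close to $V$ an ARCB can be.

## 3 Adaptation Cost for Gaussian Inliers

In this section the data have Gaussian inliers, but coverage is still required over all of $\mathcal L_d$.

### 3.1 A Lower Bound

**Theorem 1.** *Fix $\epsilon_{\max},\eta\in(0,1)$ and $u,v>0$ with $2u+2\sqrt{uv}<1+u-v$. There are $\epsilon_0,C>0$, depending only on these four numbers, with the following property. For $P_0=N(0,I_d)$, any $d$ and any $0<\epsilon\le\epsilon_0$, there are a half-space $R$ and a law $Q$ with $\mathbb EV(R)=un\epsilon$ and $\mathbb EM(R)=vn\epsilon$, such that every ARCB for $\{R\}$ satisfies*

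$$\mathbb P\Big(\widehat V(R)\ge(1-\eta)\big(2u+2\sqrt{uv}\big)n\epsilon\Big)\ge1-\alpha-\frac{C}{n\epsilon}.$$

Since $\mathbb EN(R)=(1+u-v)n\epsilon$, the condition on $u$ and $v$ only says that the lower bound is below the trivial upper bound.

The proof uses a second explanation of the same data. Its inlier density follows the Gaussian in the bulk and then decays exponentially, at half the rate that the Gaussian has at the boundary of $R$.

### 3.2 An Optimal Adaptive Confidence Bound

Choose integers $T,B\ge2$. Divide $[-T,T)^d$ into cubes of side $B^{-4}$. These cubes and the complement of $[-T,T)^d$ are the cells of a partition $\Pi$. Set

$$\tau=1/B,\qquad\Delta_0=B\log(3|\Pi|/\alpha),\qquad\Delta=|\Pi|\Delta_0.$$

Collect the log-concave measures that fit under the histogram:

$$\widehat{\mathcal M}=\Big\{\mu\text{ log-concave}:\ \pi_0\le\mu(\mathbb R^d)\le1,\ \ n\mu(A)\le e^\tau\big(N(A)+\Delta_0\big)\text{ for all }A\in\Pi\Big\}.$$

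Let $[R]$ be the union of the cells that meet $R$. With $\sup\emptyset=0$, define

$$\widehat V(R)=\min\Big\{N(R),\ e^\tau\Big(n\sup_{\mu\in\widehat{\mathcal M}}\mu([R])+\Delta\Big)\Big\}.\tag{5}$$

For the size guarantee, the grid must resolve the inlier density $e^{-U}$:

$$P_0\big(\|X\|_\infty>T-1\big)\le1/n,\qquad\|\nabla U\|_1\le B\ \text{ on }[-T-1,T+1]^d.\tag{6}$$

Our default choice is $T=\lceil\log^2n\rceil$ and $B=T^{\lceil\log\log n\rceil}$. Every fixed nondegenerate Gaussian law then satisfies (6) for large $n$, and $\log\Delta=O(d(\log\log n)^2)$ for fixed $\alpha$. Write $R^+=R+[-2B^{-2},2B^{-2}]^d$.

**Theorem 2.** *The bound (5) is an ARCB for the class of all subsets of $\mathbb R^d$.*

*Moreover, for $\gamma,\eta\in(0,1)$ there are constants $C=C(\gamma)$, $C'=C'(\gamma,\eta)$ and $\epsilon_0=\epsilon_0(\gamma,\eta)>0$ with the following property. Suppose that $P_0$ is Gaussian and satisfies (6), that $B\ge\max(d,C')$, and that $\epsilon+\epsilon_{\max}\le1-\gamma$. Then for every $Q$, with probability at least $1-\alpha$, all $R\subset\mathbb R^d$ satisfy*

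$$\widehat V(R)\le C\big(V(R^+)+M(R)+\Delta\big).\tag{7}$$

*If also $\epsilon\le\epsilon_0$, then on the same event*

$$\widehat V(R)\le2V(R^+)+2\sqrt{V(R^+)M(R)}+\eta\big(V(R^+)+M(R)\big)+C'\Delta.\tag{8}$$

Take the default grid, fix $d$, and let $\epsilon\to0$ with $n\epsilon\ge n^c$ for some $c>0$. The half-spaces of Theorem 1 then have $V(R^+)/(n\epsilon)\to u$ and $M(R)/(n\epsilon)\to v$ in probability. So Theorems 1 and 2 agree, including the constants.

When $\epsilon_{\max}<1/2$, inequality (7) covers every $\epsilon\in[0,\epsilon_{\max}]$. In general the condition $\epsilon+\epsilon_{\max}<1$ is necessary. If it fails and $Q$ is a distant translate of $P_0$, inliers and outliers can exchange roles within the model.

### 3.3 Comparison with the Bayes Classifier

Let $\widehat R$ maximize $N(R)-2\widehat V(R)$ over all regions.

**Corollary 1.** *Under the assumptions of (7), with probability at least $1-\alpha$,*

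$$V(\widehat R)+M(\widehat R)\le\widehat V(\widehat R)+M(\widehat R)\le C_1\inf_R\big\{V(R^+)+M(R)\big\}+C_2\Delta,$$

*where $C_1,C_2$ depend only on $\gamma$. Under the assumptions of (8) with $\eta=1/2$, one can take $C_1=6$. For fixed $(d,\epsilon,P_0,Q)$ and the default grid, the infimum is at most $n(\mathcal B+o_{\mathbb P}(1))$, where $\mathcal B=\inf_R\{(1-\epsilon)P_0(R)+\epsilon Q(R^c)\}$ is the Bayes risk.*

## 4 A Comparison Inequality

### 4.1 From Confidence Bounds to Domination

Any log-concave $\mu\le\mu_0+\epsilon Q$ of mass at least $\pi_0$ could be the inlier part of the data distribution. An ARCB therefore cannot be much smaller than $n\mu(R)$. The question is how large $\mu(R)$ can be, given $\mu_0(R)$ and $\epsilon Q(R^c)$.

We answer it for a class of reference measures that includes the Gaussians. For a differentiable convex $U:\mathbb R^d\to\mathbb R$, let

$$D_U(x,y)=U(x)-U(y)-\langle\nabla U(y),x-y\rangle$$

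be its Bregman divergence. For $\kappa\ge1$, call $U$, and the measure with density $e^{-U}$, *$\kappa$-symmetric* if

$$D_U(x,y)\le\kappa D_U(y,x)\quad\text{for all }x,y.$$

The best value of $1/\kappa$ is the symmetry coefficient of Bauschke, Bolte and Teboulle (2017). Every nondegenerate Gaussian has $\kappa=1$.

For $\kappa>0$ and $u,v\ge0$, define

$$\Psi_\kappa(u,v)=\inf_{z>1}\frac{(z^{1+\kappa}-1)u+v}{z-1}.$$

In particular, $\Psi_1(u,v)=2u+2\sqrt{uv}$.

**Theorem 3.** *Let $\gamma\in(0,1)$. Let $\nu$ be a $\kappa$-symmetric measure on $\mathbb R^d$ of mass at most $2$, $\mu$ a log-concave measure, and $\xi$ any measure. Suppose that*

$$\mu\le\nu+\xi,\qquad\xi(\mathbb R^d)+\gamma\le\mu(\mathbb R^d)\le1.$$

*For a Borel set $R$, put $u=\nu(R)$ and $v=\xi(R^c)$.*

1. *We have $\mu(R)\le C(u+v)$, where $C$ depends only on $\kappa$ and $\gamma$.*
2. *For each $\eta>0$ there is $\epsilon_1=\epsilon_1(\kappa,\gamma,\eta)>0$ such that, if $\xi(\mathbb R^d)\le\epsilon_1$, then $\mu(R)\le\Psi_\kappa(u,v)+\eta(u+v)$.*

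### 4.2 Growth of Likelihood Ratio Level Sets

The set $R$ in Theorem 3 has no regularity, so we work with the level sets of $d\mu/d\nu$ instead.

**Lemma 1.** *Fix $\kappa,\Lambda\ge1$ and $h>0$. Let $\mu\in\mathcal L_d$, let $\nu$ be $\kappa$-symmetric with mass at most $\Lambda$, and put $\ell=\log(d\mu/d\nu)$.*

*(a) For each $g\in(1,e^{h/\kappa})$ there is $\delta=\delta(\kappa,\Lambda,h,g)>0$ such that $\mu(\ell>0)\le\delta$ implies*

$$\mu(\ell>-h)\ge g\,\mu(\ell>0).\tag{9}$$

*(b) For each $\gamma\in(0,1)$ there is $g=g(\kappa,\Lambda,h,\gamma)>1$ such that $\mu(\ell>0)\le1-\gamma$ implies (9).*

To see where the exponent comes from, take $\nu=N(0,1)$ and suppose that $\ell$ first becomes positive at a large $x$. From the bulk to $x$, the log-density of $\mu$ drops by about $x^2/2$. By concavity, it decreases near $x$ at a rate of at least about $x/2$. The Gaussian rate is $x$, so $\ell$ increases at a rate of at most about $x/2$. Moving inward until $\ell=-h$ therefore multiplies the tail mass of $\mu$ by about $e^h$ or more.

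## 5 General Inlier Laws

### 5.1 A General Upper Bound

**Theorem 4.** *Theorem 2 holds for every $\kappa$-symmetric $P_0$ satisfying (6), with constants that also depend on $\kappa$, and with the first two terms on the right of (8) replaced by $\Psi_\kappa(V(R^+),M(R))$. With the default grid, every fixed $\kappa$-symmetric law satisfies (6) for large $n$.*

The procedure does not use $\kappa$. The inequality defining $\kappa$-symmetry is preserved by affine substitutions and by sums of potentials, hence by products of laws. Here are two families for which $\kappa$ does not depend on $d$.

1. If $aI\preceq\nabla^2U\preceq a'I$ with $a>0$, then $U$ is $(a'/a)$-symmetric.
2. For $\beta>1$, the potential $\sum_j|x_j|^\beta/\beta$ is $\kappa_\beta$-symmetric for some finite $\kappa_\beta$. Indeed, in one dimension the ratio $D_U(x,y)/D_U(y,x)$ is homogeneous of degree zero. On the unit circle it is continuous off the diagonal and tends to one at the diagonal.

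### 5.2 A General Lower Bound

**Theorem 5.** *Let $\beta>1$, and let $P_0$ have density proportional to $\exp(-\sum_j|x_j|^\beta/\beta)$. Then Theorem 1 holds with $2u+2\sqrt{uv}$ replaced throughout by $\Psi_{\beta-1}(u,v)$, and with constants that also depend on $\beta$.*

Since $\Psi_{\beta-1}(u,v)\ge\beta u$, no constant in (7) works for all log-concave laws. Very light tails make outliers harder to certify. In the location problem of Luo and Gao (2024), light tails instead shorten the intervals. We do not claim that Theorems 4 and 5 match when $\beta\ne2$.

## 6 Some Extensions

The additive term in Theorem 2 is exponential in $d$. This section gives two settings where it is polynomial and no enlargement of the region is needed. For $\tau\in(0,1/2]$ and a complexity parameter $D\ge1$, put

$$\Delta_*=C_0\tau^{-1}\big(D\log(2n)+\log(1/\alpha)\big),$$

where $C_0$ is a sufficiently large universal constant.

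### 6.1 Polynomial Scores in High Dimensions

Let $\mathcal F$ be a $D$-dimensional space of polynomials of degree at most $k$ that contains the constants. Consider the regions $R_q=\{q\ge0\}$ for $q\in\mathcal F$.

All Mahalanobis regions, however their center and scatter were fitted, are covered with $k=2$ and $D=O(d^2)$. All thresholds of one score, fixed in advance or fitted on an independent sample, are covered with $D=2$ in any dimension.

For $t>0$ and $0<w\le1$, define a set containing $R_q$ and a layer next to it:

$$A_t=\{|q+t|\ge t\},\qquad L_{t,w}=\{e^{-w}t\le|q+t|<t\}.$$

With $\bar P(A)=e^\tau(N(A)+\Delta_*)/(n\pi_0)$, let

$$\widehat a(q)=\inf_{t,w}\ \max\Big\{x\in[0,1]:\ x\le\bar P(A_t),\ \ x\log(1/x)\le3k^2\bar P(L_{t,w})/w\Big\},$$

$$\widetilde V(q)=\min\big\{N(R_q),\ e^\tau(n\widehat a(q)+\Delta_*)\big\}.$$

This is a search over two scalars, and it uses only the $n$ scores $q(X_i)$.

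**Theorem 6.** *The bound $\widetilde V$ is an ARCB for $\{R_q:q\in\mathcal F\}$. Moreover, for $\gamma\in(0,1)$ there are $\tau_0(\gamma)>0$ and $C(k,\gamma)$ with the following property. If $P_0$ is any nondegenerate Gaussian, $\epsilon+\epsilon_{\max}\le1-\gamma$ and $\tau\le\tau_0$, then for every $Q$, with probability at least $1-\alpha$,*

$$\widetilde V(q)\le C\big(V(R_q)+M(R_q)+\Delta_*\big)\quad\text{for all convex }q\in\mathcal F.$$

### 6.2 Submodels of Finite Complexity

If coverage is required only over a submodel, the function $\Psi_\kappa$ is also attainable in high dimensions. Let $\mathcal P\subset\mathcal L_d$, and let $\mathcal R$ be a class of Borel sets containing $\emptyset$. Let $\mathcal A$ consist of $\mathcal R$ and all sets $\{p>cp'\}\setminus R$, where $p,p'$ are densities from $\mathcal P$, $c>0$ and $R\in\mathcal R$. Suppose that $\mathcal A$ has VC dimension at most $D$ and satisfies the usual measurability conditions.

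For example, take all log-concave laws with polynomial potentials of degree at most $k$, and all regions $\{q\ge0\}$ of degree at most $k$, convex or not. Then $D=O\big(\binom{d+k}{k}\big)$.

Let $\widehat{\mathcal M}_{\mathcal P}$ contain the measures $\mu=cP$, with $P\in\mathcal P$ and $c\in[\pi_0,1]$, such that $n\mu(A)\le e^\tau(N(A)+\Delta_*)$ for all $A\in\mathcal A$. Define $\widehat V_{\mathcal P}$ by (5), with $\widehat{\mathcal M}_{\mathcal P},R,\Delta_*$ in place of $\widehat{\mathcal M},[R],\Delta$.

**Theorem 7.** *The bound $\widehat V_{\mathcal P}$ satisfies (4) with $\mathcal P$ in place of $\mathcal L_d$. Suppose that $P_0\in\mathcal P$ is $\kappa$-symmetric, $\epsilon+\epsilon_{\max}\le1-\gamma$, and $\tau\le\tau_0(\kappa,\gamma,\eta)$. Then, with probability at least $1-\alpha$, the size bounds of Theorem 4 hold for all $R\in\mathcal R$, with $R$ in place of $R^+$ and $\Delta_*$ in place of $\Delta$. The second bound again requires $\epsilon\le\epsilon_0(\kappa,\gamma,\eta)$.*

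### 6.3 Adversarial Outliers and Remaining Questions

The high-probability events in our upper bounds involve only the labels and the inliers. The upper bounds therefore remain true when an adversary places the outliers after seeing the inliers.

We do not know whether a polynomial additive term is possible for general regions with coverage over all of $\mathcal L_d$. We give no efficient algorithm for (5). The constants have not been optimized, and the proof yields a very small $\epsilon_0$.

## References

- Arias-Castro, E. and Jiang, H. (2021). Extending the Patra–Sen approach to estimating the background component in a two-component mixture model. arXiv:2106.13925.
- Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.
- Bauschke, H., Bolte, J. and Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.* 42.
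- Bizeul, P. (2023). On the log-Sobolev constant of log-concave vectors. arXiv:2306.12997.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.
- Diakonikolas, I., Gao, C., Kane, D. and Luo, Y. (2026). Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.
- Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *J. Amer. Statist. Assoc.* 99.
- Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.
- Fradelizi, M. (2008). Concentration inequalities for s-concave measures of dilations of Borel sets and applications. arXiv:0807.0080.
- Genovese, C. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. *J. Amer. Statist. Assoc.* 101.
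- Goeman, J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* 26.
- Hanson, D. and Koopmans, L. (1964). Tolerance limits for the class of distributions with increasing hazard rates. *Ann. Math. Statist.* 35.
- Huber, P. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* 249.
- Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.
- Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.
- Nazarov, F., Sodin, M. and Volberg, A. (2002). The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *Algebra i Analiz* 14.
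- Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist.* 50.
- Rousseeuw, P. and van Zomeren, B. (1990). Unmasking multivariate outliers and leverage points. *J. Amer. Statist. Assoc.* 85.
- Song, Z., Jin, Y. and Candès, E. (2026). Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.
- Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
- Xie, D., Gao, C. and Lafferty, J. (2025). Confidence intervals for linear models with arbitrary noise contamination. arXiv:2511.07605.

## Appendix A: Proofs in Section 4

### A.1 Three Elementary Facts

**Fact 1.** *A log-concave probability density $p$ on $\mathbb R$ with survival function $S$ satisfies $p(x)\ge\min\{S(x),1-S(x)\}\sup p$.*

*Proof.* Suppose that $r=p(x)/p(y)<1$ and, by reflection, that $y<x$. Log-concavity gives $p(t+x-y)\le rp(t)$ for $t\ge y$. Integrating over $t\ge y$ gives $S(x)\le r$. ∎

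**Fact 2.** *Let $U$ be $\kappa$-symmetric, and put $x_s=b+s(x-b)$ and $\varphi(s)=D_U(x_s,b)$. On $(0,\infty)$, the function $\varphi(s)/s^{1+1/\kappa}$ is nondecreasing and $\varphi(s)/s^{1+\kappa}$ is nonincreasing.*

*Proof.* We have $s\varphi'(s)=D_U(x_s,b)+D_U(b,x_s)$. This lies between $(1+1/\kappa)\varphi(s)$ and $(1+\kappa)\varphi(s)$. ∎

**Fact 3.** *On $[0,\infty)^2$, the function $\Psi_\kappa$ is continuous, nondecreasing in each argument, homogeneous of degree one, and at most $2^{1+\kappa}(u+v)$. For each $\eta>0$ there is $C(\kappa,\eta)$ such that*

$$\Psi_\kappa(u+a,v+a)\le\Psi_\kappa(u,v)+\eta(u+v)+Ca\quad\text{for all }u,v,a\ge0.$$

*Proof.* Monotonicity and homogeneity are clear, and $z=2$ gives the upper bound. As an infimum of linear functions, $\Psi_\kappa$ is concave and upper semicontinuous. It is therefore continuous on the segment $u+v=1$, and on the quadrant by homogeneity. For the last inequality, use uniform continuity when $a/(u+v)$ is small and the upper bound otherwise. ∎

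### A.2 Lemma 1 on a Weighted Interval

Let $J$ be an open interval, and let $U,W,G$ be finite convex functions on $J$, with $U$ differentiable and $\kappa$-symmetric. Suppose that $m=e^{-W-G}$ is the density of a probability measure $\mu$ on $J$, and that $\rho=e^{-U-G}$ has integral at most $\Lambda$. Put

$$\ell=U-W=\log(m/\rho),\qquad A=\{\ell>0\},\qquad S(x)=\mu([x,\infty)).$$

The function $\ell$ is continuous, and $\mu(\ell<-c)\le\Lambda e^{-c}$ for every $c$. We prove both parts of Lemma 1 in this setting, with constants that do not depend on $J$ or $G$.

**Lemma 2.** *Let $\kappa'>\kappa$ and $c,h>0$. Suppose that $b<x$ in $J$ satisfy $\ell(b)\ge-c$ and $\ell(x)=0$. Suppose also that $\{\ell\le0\}$ has $\mu$-mass at least $\Lambda e^{-c}$ on each side of $b$. Put $H=\log(1/S(x))$. Then there is $y\in(b,x)$ such that $\ell>-h$ on $(y,x]$ and*

$$S(y)\ge S(x)\Big(\frac{S(b)}{S(x)}\Big)^{\lambda},\qquad\lambda=\frac h{\kappa'H+C_1},\tag{10}$$

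*where $C_1>0$ depends only on $\kappa,\kappa',c,h$.*

*Proof.* Since $1-S(x)\ge e^{-c}$, Fact 1 gives $m(x)\ge e^{-H-c}m(b)$. Hence

$$\log\frac{\rho(b)}{\rho(x)}=\log\frac{m(b)}{m(x)}-\ell(b)\le H+2c.$$

Since $\rho\ge m$ on $\{\ell\le0\}$, the integral of $\rho$ on each side of $b$ is at least $\Lambda e^{-c}$. Fact 1 applied to $\rho/\int\rho$ gives $\sup\rho\le e^c\rho(b)$.

Choose $s\in(0,1)$ with $1-s^{1/\kappa}=\kappa/\kappa'$, and put $x_s=b+s(x-b)$. By Fact 2 and $\kappa$-symmetry,

$$(1-s)U(b)+sU(x)-U(x_s)=sD_U(x,b)-D_U(x_s,b)\ge s(1-s^{1/\kappa})D_U(x,b)\ge\frac s{\kappa'}D_U(b,x).$$

As $G$ is convex, it follows that

$$c\ge\log\frac{\rho(x_s)}{\rho(b)}\ge-s(H+2c)+\frac s{\kappa'}D_U(b,x).$$

Thus $c+D_U(b,x)\le\kappa'H+C_1$, with $C_1=c+3\kappa'c/s+h$. This choice also ensures $\lambda<1$.

Let $y_t=(1-t)x+tb$ for $t\in[0,1]$. The tangent to $U$ at $x$ gives

$$U(y_t)\ge(1-t)U(x)+tU(b)-tD_U(b,x).$$

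Together with the convexity of $W$, this yields $\ell(y_t)\ge-t(c+D_U(b,x))>-h$ for $t<\lambda$. Take $y=y_\lambda$. Then (10) is the log-concavity of $S$. ∎

**Proof of part (a) on $J$.** Fix $\kappa'>\kappa$ with $e^{h/\kappa'}>g$. Put $c=\log(16\Lambda)$ and

$$\Gamma(H)=\big(\tfrac34e^H\big)^{h/(\kappa'H+C_1)}.$$

On $[\log(8/5),\infty)$ this function is increasing, exceeds one, and tends to $e^{h/\kappa'}$. Choose $H_0$ in this range with $\Gamma(H_0)\ge g$ and $ge^{-H_0}\le3/8$. Set

$$\delta=\min\Big\{\tfrac1{16},\ g^{-1}e^{-H_0}\big(\Gamma(\log\tfrac85)-1\big)\Big\}.$$

Suppose that $\mu(A)\le\delta$. Pick $x_0\notin A$ with $S(x_0)\in[3/8,5/8]$, and let $A_+=A\cap(x_0,\infty)$. We claim that

$$\mu(\ell>-h)\ge g\delta\qquad\text{or}\qquad\mu\big(\{\ell>-h\}\cap(x_0,\infty)\big)\ge g\,\mu(A_+).\tag{11}$$

This claim and its reflection about the same point $x_0$ imply (9).

The claim is trivial if $A_+$ is empty. Otherwise put $x=\inf A_+$. By continuity $\ell(x)=0$, and $H=\log(1/S(x))\ge\log(8/5)$. Since $\mu(\ell<-c)\le1/16$, there is $b$ with $S(b)\in[3/4,7/8]$ and $\ell(b)\ge-c$. On each side of $b$, the set $\{\ell\le0\}$ has mass at least $1/8-\delta\ge\Lambda e^{-c}$. Lemma 2 gives $y$ with $\ell>-h$ on $(y,x]$ and $S(y)\ge\Gamma(H)S(x)$.

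If $H\le H_0$, then $\mu((y,x])\ge e^{-H_0}(\Gamma(\log\frac85)-1)\ge g\delta$. This is the first alternative in (11).

If $H>H_0$, define $y'$ by $S(y')=gS(x)$. Then $y'\ge y$, and $y'>x_0$ because $gS(x)<3/8$. So $(y',x)$ lies in $\{\ell>-h\}\cap(x_0,\infty)$. It is disjoint from $A_+$ and has mass $(g-1)S(x)\ge(g-1)\mu(A_+)$. This gives the second alternative. ∎

**Proof of part (b) on $J$.** Take $\delta$ from part (a) with $g=e^{h/(2\kappa)}$. It remains to treat $\delta<\mu(A)\le1-\gamma$. For this it suffices to bound $\mu(-h<\ell\le0)$ below by a positive constant. We may assume that this mass is less than $\gamma/2$.

Put $c=\log(16\Lambda/\gamma)$. The set $\{-c\le\ell\le-h\}$ has mass at least $7\gamma/16$. Cut it into seven consecutive pieces of equal mass, and pick $b_0$ in the fourth. After a reflection if necessary, $\mu(A\cap(b_0,\infty))\ge\delta/2$. Pick $b$ in the second piece, and let $x=\inf(A\cap(b_0,\infty))$. Then

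$$\ell(x)=0,\qquad S(x)\ge\delta/2,\qquad S(b)\ge S(x)+\gamma/16.$$

Apply Lemma 2 with $\kappa'=2\kappa$. Since $\ell(b_0)\le-h$, the resulting point satisfies $y\ge b_0$. Hence $-h<\ell\le0$ on $(y,x)$. By (10), this interval has mass at least

$$\frac\delta2\Big((1+\gamma/16)^{h/(2\kappa\log(2/\delta)+C_1)}-1\Big)>0.\qquad∎$$

### A.3 Proof of Lemma 1

The case $d=1$ is Section A.2 with $G=0$. For $d\ge2$ we use the Euclidean case of Klartag (2017, Theorem 1.2).

> Let $\Omega\subset\mathbb R^d$ be open and convex. Let $F$ satisfy $\int_\Omega(1+|x|)|F|\,dx<\infty$ and $\int_\Omega F\,dx=0$. Then Lebesgue measure on $\Omega$ can be written as a mixture $\int\lambda_I\,d\sigma(I)$. For almost every $I$, we have $\int F\,d\lambda_I=0$, and $\lambda_I$ either is supported on a point or has a positive log-concave density on an open interval $I$ of a line in $\Omega$.

Let $m=e^{-W}$ and $e^{-U}$ be the densities of $\mu$ and $\nu$, and let $\Omega$ be the interior of $\{m>0\}$. Put $A=\{\ell>0\}$ and $p=\mu(A)$. We may assume $0<p<1$. Apply the decomposition to $F=(1_A-p)m$.

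With $w_I=\int m\,d\lambda_I$, draw $I$ from the probability measure $w_I\,d\sigma(I)$, and set

$$\mu_I=m\lambda_I/w_I,\qquad\nu_I=e^{-U}\lambda_I/w_I.$$

Then $\mathbb E\mu_I=\mu$ and $\mathbb E\nu_I(\mathbb R^d)\le\Lambda$, and $\mu_I(A)=p$ almost surely. In particular, $I$ is almost surely not a point. The restriction of $U$ to a line is $\kappa$-symmetric, so $(\mu_I,\nu_I)$ has the form studied in Section A.2, with the same $\ell$.

For (a), choose $g'\in(g,e^{h/\kappa})$ and put $\zeta=1-g/g'$. By Markov's inequality, $\nu_I(\mathbb R^d)\le\Lambda/\zeta$ with probability at least $1-\zeta$. Take $\delta$ from Section A.2 for the parameters $(\kappa,\Lambda/\zeta,h,g')$. If $p\le\delta$, averaging gives

$$\mu(\ell>-h)\ge(1-\zeta)g'p=gp.$$

For (b), take $g'>1$ from Section A.2 for $(\kappa,2\Lambda,h,\gamma)$. With probability at least $1/2$ we have $\mu_I(\ell>-h)\ge g'p$, and always $\mu_I(\ell>-h)\ge p$. So (9) holds with $g=(1+g')/2$. ∎

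### A.4 Proof of Theorem 3

Both conclusions are homogeneous, so divide $\mu,\nu,\xi$ by $\mu(\mathbb R^d)\in[\gamma,1]$. Now $\mu$ is a probability measure, $\nu$ has mass at most $2/\gamma$, and $\xi$ has mass at most $1-\gamma$. In part 2, the mass of $\xi$ is also at most $\epsilon_1/\gamma$.

Let $f=d\mu/d\nu$. For $K\ge1$, define

$$E(K)=\int(f-K)_+\,d\nu=\int_1^\infty\mu(f>Ks)\,\frac{ds}{s^2}.\tag{12}$$

For $K>1$ we have

$$(1-1/K)\,\mu(f>K)\le E(1)\le\xi(\mathbb R^d).\tag{13}$$

**Part 1.** Take $K=4/\gamma$. By (13), $\mu(f>K)\le1-\gamma/2$. Apply Lemma 1(b) to $\mu$ and $K\nu$, with $h=\log2$. This gives

$$(g-1)\,\mu(f>K)\le\mu(K/2<f\le K).$$

The part of $\{K/2<f\le K\}$ inside $R$ has $\mu$-mass at most $Ku$. On the part outside $R$ we have $f>2$, so $\mu\le2(\mu-\nu)\le2\xi$ there. Therefore

$$\mu(R)\le Ku+\mu(f>K)\le Ku+\frac{Ku+2v}{g-1}.$$

**Part 2.** Fix $z>1$ and $K>z^\kappa$. We first show that

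$$E(K)\le E(1)/z\tag{14}$$

when $\epsilon_1$ is small enough in terms of $\kappa,\gamma,z,K$.

Choose $g\in(z,K^{1/\kappa})$ and $s_0>1$ with $g(1-1/s_0)=z$. For each $s\in[1,s_0]$, apply Lemma 1(a) to $\mu$ and $Ks\nu$, with $h=\log K$ and $\Lambda=2Ks_0/\gamma$. By (13), its hypothesis holds for all such $s$ once $\epsilon_1$ is small. Thus $\mu(f>s)\ge g\,\mu(f>Ks)$ on $[1,s_0]$.

The measure $s^{-2}ds$ is a probability measure on $[1,\infty)$, and $\mu(f>Ks)$ is nonincreasing in $s$. So (12) gives

$$E(1)\ge g\int_1^{s_0}\mu(f>Ks)\frac{ds}{s^2}\ge g(1-1/s_0)E(K),$$

which is (14).

Next let $R_1=R\cap\{f>1\}$ and $u_1=\nu(R_1)$. Splitting $\{f>1\}$ along $R$ gives $E(1)\le\mu(R_1)-u_1+v$. By (14),

$$\mu(R_1)\le Ku_1+E(K)\le Ku_1+\frac{\mu(R_1)-u_1+v}z.$$

Solve for $\mu(R_1)$ and add $\mu(R\setminus R_1)\le u-u_1$. Since $(Kz-1)/(z-1)\ge1$, we obtain

$$\mu(R)\le\frac{(Kz-1)u+v}{z-1}.\tag{15}$$

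The infimum of the right side over $z>1$ and $K>z^\kappa$ is $\Psi_\kappa(u,v)$. By Fact 3 and compactness, there are finitely many pairs $(z,K)$, depending only on $\kappa$ and $\eta$, for which the minimum of the right side is below $\Psi_\kappa+\eta$ on the whole segment $u+v=1$. Choose $\epsilon_1$ so that (15) holds for all these pairs. Homogeneity finishes the proof. ∎

## Appendix B: Proofs in Sections 3 and 5

### B.1 Proof of Theorems 1 and 5

Theorem 1 is the case $\beta=2$ of Theorem 5. We construct all measures on the first coordinate and take their products with the law of the other coordinates under $P_0$. This preserves log-concavity and domination, so nothing depends on $d$.

The function

$$\chi(z)=u\beta z^{\beta-1}(z-1)-u(z^\beta-1)$$

increases strictly from $0$ to $\infty$ on $[1,\infty)$. Let $\chi(z_*)=v$. The tangent at $z_*$ to the convex function $z\mapsto u(z^\beta-1)+v$ is then $u\beta z_*^{\beta-1}(z-1)$. Hence

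$$\Psi:=\Psi_{\beta-1}(u,v)=u\beta z_*^{\beta-1}.$$

Fix $z\in(1,z_*)$ with $u\beta z^{\beta-1}>(1-\eta/2)\Psi$.

Let $p$ be the density of the first marginal of $\mu_0$. Define $t$ by $\int_t^\infty p=u\epsilon$, and let $R=\{x:x_1\ge t\}$. As $\epsilon\to0$, we have $t\to\infty$ and $p(t)\sim u\epsilon\lambda$, where $\lambda=t^{\beta-1}$.

Fix $b>0$ with $P_0(x_1\le b)>\pi_0$. Let $m=p$ on $(-\infty,b]$, and let $\log m$ be affine on $[b,\infty)$ with $m(t)=z^{\beta-1}p(t)$. Its slope there is

$$-\frac{(t^\beta-b^\beta)/\beta-(\beta-1)\log z}{t-b}\sim-\frac\lambda\beta.$$

For small $\epsilon$, the function $m$ is therefore log-concave, and its integral is at least $\pi_0$.

Locally uniformly in $y$,

$$\frac{p(t+y/\lambda)}{\epsilon\lambda}\to ue^{-y},\qquad\frac{m(t+y/\lambda)}{\epsilon\lambda}\to uz^{\beta-1}e^{-y/\beta}.$$

The limits cross at $y=-\beta\log z$. Also, $\log(m/p)$ is convex on $[b,\infty)$ and vanishes at $b$. So $\{m>p\}$ is a half-line whose endpoint, in the coordinate $y$, tends to $-\beta\log z$. Consequently,

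$$\frac1\epsilon\int_{-\infty}^t(m-p)_+\to\chi(z)<v,\qquad\frac1\epsilon\int_t^\infty(m-p)_+\to u\beta z^{\beta-1}-u<1-v.$$

For small $\epsilon$ we can thus choose a probability measure $Q$ with $Q(R^c)=v$ such that $\epsilon Q$ dominates $(m-p)_+\,dx$. The measure $\mu$ with density $m$ then satisfies

$$\mu\le\mu_0+\epsilon Q,\qquad\mu(R)\ge(1-\eta/2)\Psi\epsilon.$$

The data distribution now has a second representation in the model, with inlier law $\mu/\mu(\mathbb R^d)$ and contamination proportion $1-\mu(\mathbb R^d)\le\epsilon_{\max}$. In that representation, the number of inliers in $R$ is $\mathrm{Binomial}(n,\mu(R))$. Coverage and Chebyshev's inequality give

$$\mathbb P\big(\widehat V(R)\ge(1-\eta/2)n\mu(R)\big)\ge1-\alpha-\frac4{\eta^2n\mu(R)}.$$

The law of $\widehat V(R)$ is the same under both representations, which proves the result. ∎

### B.2 Proof of Theorems 2 and 4

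**Coverage.** Let $Y$ be binomial with mean $a$. Apply $\mathbb Ee^{\pm\tau Y}\le\exp(a(e^{\pm\tau}-1))$ and Markov's inequality. Each of the inequalities

$$Y\le e^\tau(a+\Delta_0),\qquad a\le e^\tau(Y+\Delta_0)$$

then fails with probability at most $e^{-\tau\Delta_0}=\alpha/(3|\Pi|)$.

Write $n_1=\sum_iZ_i$. With probability at least $1-\alpha$, we have $n_1\le e^\tau(n\epsilon+\Delta_0)$ and

$$V(A)\le e^\tau(n\mu_0(A)+\Delta_0),\qquad n\mu_0(A)\le e^\tau(V(A)+\Delta_0)\qquad\text{for all }A\in\Pi.\tag{16}$$

We work on this event from now on. Since $V\le N$, we have $\mu_0\in\widehat{\mathcal M}$. Summing (16) over the cells of $[R]$ gives $V(R)\le\widehat V(R)$ for every $R$.

**From cell counts to domination.** Since $\widehat V\le n$, each size bound is trivial unless $\Delta/n$ is below a small constant of our choice. The condition $B\ge C'$ lets us take $\tau$ small as well.

Fix $\mu\in\widehat{\mathcal M}$. Let $\omega$ be a measure that puts mass $1/n$ on each outlier and an additional mass $2\Delta_0/n$ in each cell. By (16),

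$$\mu(A)\le e^{2\tau}(\mu_0+\omega)(A)\qquad\text{for all }A\in\Pi.\tag{17}$$

Put $\mathcal C=[-T,T)^d$, $r=B^{-2}$ and $w=B^{-4}$. Let $\Upsilon_r$ be the uniform law on $[-r,r]^d$. Every bounded cell that meets a cube of half-width $r$ lies in the concentric cube of half-width $r+w$. Since $(1+w/r)^d\le e^\tau$, inequality (17) gives

$$\mu|_{\mathcal C}*\Upsilon_r\le e^{3\tau}(\mu_0+\omega)|_{\mathcal C}*\Upsilon_{r+w}.$$

By (6), we also have $\mu_0|_{\mathcal C}*\Upsilon_{r+w}\le e^{B(r+w)}\mu_0\le e^{2\tau}\mu_0$. The log-concave measure $\widetilde\mu=\mu*\Upsilon_r$ therefore satisfies $\widetilde\mu\le\nu+\xi$, where

$$\nu=e^{5\tau}\mu_0,\qquad\xi=e^{3\tau}\omega|_{\mathcal C}*\Upsilon_{r+w}+\mu|_{\mathcal C^c}*\Upsilon_r.$$

From (6) and (17), $\mu(\mathcal C^c)\le e^{2\tau}(1/n+\omega(\mathcal C^c))$. Hence

$$\xi(\mathbb R^d)\le e^{3\tau}(n_1+3\Delta)/n\le e^{4\tau}(\epsilon+4\Delta/n).$$

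The mass of $\widetilde\mu$ lies in $[\epsilon+\gamma,1]$. For small $\tau$ and $\Delta/n$, Theorem 3 therefore applies to $(\widetilde\mu,\nu,\xi)$ with margin $\gamma/2$. Its second part applies when $\epsilon$ is also small.

**Size.** Given $R$, let $R'=[R]+[-r-w,r+w]^d$. Then $\mu([R])\le\widetilde\mu(R')$.

Mass that starts in $[R]$ remains in $R'$ after either convolution. Only cells disjoint from $R$ thus contribute to $\xi(R'^c)$, and these cells contain at most $M(R)$ outliers. So

$$n\xi(R'^c)\le e^{3\tau}\big(M(R)+3\Delta\big).$$

A point of $R'\cap[-T+1,T-1]^d$ is within $\ell_\infty$-distance $r+2w$ of a point of $R$. Its cell lies in $R^+$, because $r+3w\le2B^{-2}$. By (6) and (16),

$$n\nu(R')\le e^{5\tau}\big(1+e^\tau(V(R^+)+\Delta)\big)\le e^{6\tau}\big(V(R^+)+3\Delta\big).$$

These estimates hold for every $\mu\in\widehat{\mathcal M}$, so part 1 of Theorem 3 gives (7). Part 2, with tolerance $\eta'$, gives

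$$\widehat V(R)\le e^{7\tau}\Big[\Psi_\kappa\big(V(R^+)+3\Delta,\ M(R)+3\Delta\big)+\eta'\big(V(R^+)+M(R)+6\Delta\big)+\Delta\Big].$$

Apply Fact 3 with tolerance $\eta'$, and take $\eta'$ and $\tau$ small in terms of $\eta$ and $\kappa$. This proves the second size bound of Theorem 4, which is (8) when $\kappa=1$.

**The default grid.** A fixed log-concave law has exponential tails, so the first condition in (6) holds for large $n$. By Fact 2, a $\kappa$-symmetric potential satisfies $|U(x)|=O(1+|x|^{1+\kappa})$. By convexity, its gradient also grows at most polynomially. The default $B$ eventually exceeds every fixed power of $T$, which gives the second condition. ∎

### B.3 Proof of Corollary 1

For every region, $M(R)=n_1-N(R)+V(R)$. On the event of Section B.2, coverage and the definition of $\widehat R$ give

$$\widehat V(\widehat R)+M(\widehat R)\le n_1-N(\widehat R)+2\widehat V(\widehat R)\le n_1-N(R)+2\widehat V(R)\le M(R)+2\widehat V(R).$$

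Now apply (7). To obtain $C_1=6$, apply (8) with $\eta=1/2$ and use $4u+4\sqrt{uv}+v\le5(u+v)$.

For the last assertion, fix $\zeta>0$. By inner regularity of $Q$, there is a compact $R$ with $\mu_0(R)+\epsilon Q(R^c)\le\mathcal B+\zeta$. Some fixed neighborhood of $R$ has $\mu_0$-mass at most $\mu_0(R)+\zeta$, and it contains $R^+$ for large $n$. The law of large numbers completes the proof. ∎

## Appendix C: Proofs in Section 6

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of VC dimension $O(D)$, they state that, with probability at least $1-\alpha$, both $(P-P_n)/\sqrt P$ and $(P_n-P)/\sqrt{P_n}$ are uniformly at most

$$O\Big(\sqrt{\big(D\log(2n)+\log(1/\alpha)\big)/n}\Big).$$

Apply this to the pairs $(X_i,Z_i)$ and use the arithmetic–geometric mean inequality. With probability at least $1-\alpha$, we get $n_1\le e^\tau(n\epsilon+\Delta_*)$ and, for all sets $A$ in the class,

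$$V(A)\le e^\tau(n\mu_0(A)+\Delta_*),\qquad n\mu_0(A)\le e^\tau(V(A)+\Delta_*).\tag{18}$$

### C.1 Proof of Theorem 6

The sets $R_q$, $A_t$ and $L_{t,w}$ are Boolean combinations of at most four sets $\{p\ge0\}$ with $p\in\mathcal F$. They form a class of VC dimension $O(D)$. We work on the event (18), where $P_0(A)\le\bar P(A)$ for all these sets.

**Coverage.** We use the following inequality of Nazarov, Sodin and Volberg (2002); see Fradelizi (2008, Corollary 4). If $P_0$ is log-concave, $p$ is a polynomial of degree at most $k$, $r>0$ and $s>1$, then

$$P_0\big(|p|\ge r\cosh(k\,\mathrm{arccosh}\,s)\big)\le P_0(|p|\ge r)^{(s+1)/2}.$$

Take $p=q+t$, $r=e^{-w}t$ and $s=1+2\lambda$, where $\lambda=w/(2k^2)\le1/2$. The bounds $1+a^2/2\le\cosh a\le e^{a^2/2}$ give $\cosh(k\,\mathrm{arccosh}\,s)\le e^w$. So $x=P_0(A_t)$ satisfies $x\le(x+P_0(L_{t,w}))^{1+\lambda}$. It follows that

$$P_0(L_{t,w})\ge x^{1/(1+\lambda)}-x\ge\frac{\lambda}{1+\lambda}\,x\log\frac1x\ge\frac w{3k^2}\,x\log\frac1x.$$

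Thus $P_0(A_t)$ is feasible in the maximum that defines $\widehat a(q)$. Since $R_q\subset A_t$ for every $t$, we get $P_0(R_q)\le\widehat a(q)$. Coverage follows from (18).

**Size.** Let $q$ be convex, and put

$$y=P_0(R_q)+\big(M(R_q)+\Delta_*\big)/n.$$

By (18) and $\pi_0\ge\gamma$, it suffices to show that $\widetilde V(q)\le Cny$. This is trivial unless $y$ is below a small constant depending on $k$ and $\gamma$, so assume that it is. If $q$ is constant, then $R_q$ is empty and $\widetilde V(q)=0$.

Otherwise $q(X)$ has no atoms under $P_0$ and is unbounded above. The inequality of Ehrhard (1983) says that $\Phi^{-1}\circ P_0$ is concave under Minkowski averages of convex sets. Hence $s\mapsto\Phi^{-1}(P_0(q\le s))$ is concave on $(\inf q,\infty)$. Its inverse $\psi$ is convex and increasing on $\mathbb R$, and $q(X)$ has the law of $\psi(Y)$ with $Y\sim N(0,1)$.

Define $z_0,z_1$ by $\psi(z_0)=0$ and $\bar\Phi(z_1)=y$. Then $2\le z_1\le z_0$ and $z_1^2\le2\log(1/y)$. Choose $t=-\psi(0)>0$ and $w=z_1^{-2}$. By convexity and monotonicity, $|\psi(z)+t|\le t|z|/z_0$ for $|z|\le z_0$. Therefore

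$$P_0(A_t\cup L_{t,w})\le2\bar\Phi(e^{-w}z_0)\le2\bar\Phi(z_1-1/z_1)\le8y.$$

The last step uses that the normal hazard rate is increasing and at most $z+1/z$ at $z>0$.

By (18), each of $A_t$ and $L_{t,w}$ contains at most $18ny$ inliers. The layer is disjoint from $R_q$, so it contains at most $M(R_q)$ outliers. Since $\epsilon/\pi_0\le1-\gamma$, for small $\tau$ and $y$ we obtain

$$\bar P(A_t)\le\frac{e^{2\tau}\epsilon+42y}{\pi_0}\le1-\frac\gamma2,\qquad\frac{3k^2\bar P(L_{t,w})}w\le\frac{240k^2}{\pi_0}\,y\log\frac1y.$$

Let $a=500k^2y/\pi_0$, which is at most $\sqrt y$ for small $y$. The concave function $x\log(1/x)$ exceeds the last bound at $x=a$. For small $y$ it also does so at $x=1-\gamma/2$, and hence on the whole interval between these points. So $\widehat a(q)\le a$, and $\widetilde V(q)\le Cny$. ∎

### C.2 Proof of Theorem 7

Work on the event (18) for the class $\mathcal A$. Then $\mu_0\in\widehat{\mathcal M}_{\mathcal P}$, which gives coverage.

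Fix $\mu\in\widehat{\mathcal M}_{\mathcal P}$. Put $\nu=e^{2\tau}\mu_0$ and $\xi=(\mu-\nu)_+$, so that $\mu\le\nu+\xi$. For $R\in\mathcal R$, the set $A=\{d\mu/d\nu>1\}\setminus R$ belongs to $\mathcal A$ and satisfies $N(A)\le V(A)+M(R)$. By (18),

$$n\xi(R^c)=n(\mu-\nu)(A)\le e^{2\tau}\big(M(R)+2\Delta_*\big),\qquad n\nu(R)\le e^{3\tau}\big(V(R)+\Delta_*\big).$$

Taking $R=\emptyset$ gives $\xi(\mathbb R^d)\le e^{3\tau}(\epsilon+3\Delta_*/n)$. As in Section B.2, we may assume that $\Delta_*/n$ is small. Theorem 3 then applies with margin $\gamma/2$. Its two parts, together with Fact 3, give the two size bounds. ∎
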